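# Global Convergence and Stability of Stochastic Gradient Descent: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel, Zhang and Tian (2022) study stochastic gradient descent (SGD) with locally Hölder gradients and locally bounded noise moments. Their main theorem states that the iterates almost surely either converge or diverge to infinity, and that a limit, when it exists, is stationary. We show that the first statement is false, so the theorem has no proof as written. We then prove the second statement and their stability theorem, both at full strength, with one short argument. The argument multiplies the ratios of successive optimality gaps, skips the finitely many long steps, and applies the convergence theorem for nonnegative supermartingales once. It also removes a learning rate condition from the stability theorem. Finally, we give additional hypotheses under which the first statement holds.

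## 1 Introduction

The almost sure behavior of SGD has been studied since Robbins and Monro (1951). For nonconvex objectives, the usual analyses require a globally Lipschitz or Hölder continuous gradient and a growth bound on the noise (Bertsekas and Tsitsiklis, 2000; Lei et al., 2019; Khaled and Richtárik, 2020). Patel, Zhang and Tian (2022), hereafter PZT, show that small neural networks already violate these requirements. Building on Patel and Zhang (2021), they replace both requirements with local ones.

To describe their conclusions, let $\theta_k$ be the iterates, $F$ the objective and $\dot F$ its gradient, and put
$$\mathcal A_1=\{\|\theta_k\|\to\infty\},\qquad \mathcal A_2=\{\theta_k\text{ converges in }\mathbb R^p\}.$$
Under Assumptions 1–4 and Properties 1–3 below, their main result (PZT, Theorem 2) makes two claims.

- **(D)** $\mathbb P[\mathcal A_1]+\mathbb P[\mathcal A_2]=1$.
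- **(C)** Almost surely on $\mathcal A_2$, $F(\theta_k)$ has a finite limit and $\dot F(\theta_k)\to0$.

Under a further growth assumption and Property 4, their stability result (PZT, Theorem 3) makes a third.

- **(S)** Almost surely, $F(\theta_k)$ has a finite limit and $\liminf_k\|\dot F(\theta_k)\|=0$.

Two examples show that the dichotomy (D) fails.

**Example 1: A Noiseless Quadratic.** A matrix-valued learning rate can move the iterates almost parallel to the level sets of $F$. See Appendix A.1 for the proof.

**Proposition 1.** *Let $F(x,y)=y^2/2$, with exact gradients. There are learning rates satisfying Properties 1–4 for which*
$$\theta_k=\big(\sin\log(k+1),\ (k+1)^{-1/8}\big).$$
*Every assumption of PZT holds, yet $\mathbb P[\mathcal A_1]=\mathbb P[\mathcal A_2]=0$.*

**Example 2: The Logistic Loss.** One might try to save (D) by allowing only scalar learning rates and weakening "converges" to "stays bounded". This also fails, because the noise can keep throwing the iterates back. See Appendix A.2 for the proof.

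**Proposition 2.** *Let $F(\theta)=\log(1+e^{-\theta})$ on $\mathbb R$, with learning rates $1/(k+1)$. There is a noise model satisfying Assumptions 1–4 such that, from any starting point, $\liminf_k|\theta_k|<\infty=\limsup_k|\theta_k|$ almost surely.*

The error lies in the Capture Theorem (PZT, Theorem 1). Its proof correctly shows that, for each $\gamma>0$, only finitely many single steps lead from a ball of radius $R$ to beyond radius $R+\gamma$. It then lets $\gamma\downarrow0$ to rule out oscillation. However, the time of the last such step depends on $\gamma$, and the iterates can cross the annulus in many small steps. We know of no earlier report of this error, although bounded gradient trajectories that fail to converge are classical (Palis and de Melo, 1982; Absil et al., 2005).

> **The Problem:** Since (D) is false, what can be guaranteed under these assumptions, and how simply can it be proved?

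**Contributions.**

1. We derive (C) from a single supermartingale, under exactly the hypotheses of PZT (Lemma 2 and Theorem 1). The proof needs no stopping times and no localization of the process to balls.
2. We derive (S) from the same lemma (Theorem 2). Property 4 and one term of PZT's growth assumption turn out to be unnecessary.
3. We prove (D) when the growth assumption holds, the learning rates have bounded condition numbers, and the stationary points are countable (Theorem 3).

Table 1 compares our proof with the closest ones that we know.

**Table 1.** Proofs under local Hölder continuity of the gradient.

| Work | Scope | Ingredients |
|---|---|---|
| PZT, Appendix C | (C) | A recursion on each ball, the Robbins–Siegmund theorem, a summation of expected gradients, and a level-crossing lemma that repeats the faulty limit $\gamma\downarrow0$ |
| PZT, Appendix D | (S), with Property 4 | A second recursion along a family of stopping times, an eigenvalue lemma, the Robbins–Siegmund theorem, a bound on expected gaps, and a second summation |
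| Dereich and Kassing (2021) | $\dot F(\theta_k)\to0$ on bounded paths, under an angle condition that Properties 1–3 do not imply | Localization to compact sets, a splitting into drift, martingale and two remainders, and an $L^{1+\alpha}$ martingale theorem |
| This work | (C) and (S) together, without Property 4 | One nonnegative supermartingale and the Borel–Cantelli lemma |

Several of our ingredients are borrowed. The radius separating short steps from long ones, and the bound on the probability of a long step, come from PZT. So does the idea of charging a long step to its $(1+\alpha)$-th power (see also Patel and Berahas, 2022, Lemma 3.1). Discounting a process to obtain a supermartingale is the device of Robbins and Siegmund (1971). Discarding finitely many exceptional terms is the classical truncation method, and bounding a gradient by the optimality gap is standard. The step we believe to be new is to truncate the *ratios* of the gaps.

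**Limitations.** We do not prove PZT's Theorem 2 in its entirety, since Propositions 1 and 2 make that impossible. We do not claim that the extra hypotheses of Theorem 3 are the weakest possible. PZT also state, as an intermediate result, that $\dot F(\theta_k)\to0$ almost surely on bounded paths. We do not need this statement, and we recover it only for bounded condition numbers.

## 2 Stochastic Optimization

The objective is $F(\theta)=\mathbb E[f(\theta,X)]$ for $\theta\in\mathbb R^p$, where $F$ and $f$ are differentiable in $\theta$. A dot denotes the gradient in $\theta$, a prime denotes the transpose, and $\|\cdot\|$ is the Euclidean norm. The first four assumptions are those of PZT.

**Assumption 1.** $F$ is bounded below by a constant $F_{l.b.}$.

**Assumption 2.** For some $\alpha\in(0,1]$, $\dot F$ is $\alpha$-Hölder continuous on each compact set. We write $q=1+\alpha$.

**Assumption 3.** $\mathbb E[\dot f(\theta,X)]=\dot F(\theta)$ at every $\theta$.

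**Assumption 4.** $\mathbb E[\|\dot f(\theta,X)\|^q]\le G(\theta)$ at every $\theta$, where $G:\mathbb R^p\to\mathbb R$ is upper semi-continuous.

Fix $\epsilon>0$. Following PZT, define a radius and a Hölder constant at that radius:
$$r(\theta)=\max\{G(\theta),\epsilon\}^{1/q},\qquad \mathcal L(\theta)=\sup_{0<\|h\|\le r(\theta)}\frac{\|\dot F(\theta+h)-\dot F(\theta)\|}{\|h\|^\alpha}.$$
We also use the shifted optimality gap and the size of the noise relative to it:
$$V(\theta)=1+F(\theta)-F_{l.b.}\ge1,\qquad \rho(\theta)=\frac{\mathcal L(\theta)G(\theta)}{V(\theta)}.$$

*Remark 1.* By upper semi-continuity, $G$ is bounded on bounded sets. Hence so are $r$, $\mathcal L$ and $\rho$. These functions are Borel measurable: in $\mathcal L$, write $h=r(\theta)w$ and restrict $w$ to a countable dense subset of the punctured unit ball.

Stability requires a growth condition.

**Assumption 5.** For some constants $C_1,C_2,C_3\ge0$, everywhere on $\mathbb R^p$,
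$$\mathcal LG\le C_1+C_2(F-F_{l.b.})+C_3\|\dot F\|^2 .$$

*Remark 2.* PZT's version replaces $\mathcal L$ by $\epsilon$ wherever $\mathcal L$ vanishes, and adds $\alpha(\|\dot F\|^q/\mathcal L)^{1/\alpha}$ to the left side. Neither change decreases the left side, so their assumption implies ours.

## 3 Stochastic Gradient Descent

Given $\theta_0\in\mathbb R^p$, independent copies $X_1,X_2,\dots$ of $X$, and deterministic $p\times p$ matrices $M_k$, SGD computes
$$\theta_{k+1}=\theta_k+h_k,\qquad h_k=-M_k\dot f(\theta_k,X_{k+1}).$$
Let $\lambda_{\min}$ and $\lambda_{\max}$ denote the extreme eigenvalues, and let $\kappa=\lambda_{\max}/\lambda_{\min}$.

**Property 1.** Each $M_k$ is symmetric and positive definite.

**Property 2.** The numbers $\delta_k=\lambda_{\max}(M_k)^q$ have a finite sum.

**Property 3.** $\sum_k\lambda_{\min}(M_k)=\infty$.

> Properties 1–3 are all that (C) and (S) require of the learning rates.

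PZT impose the next property for (S), and it appears here only in Proposition 1. The one after it, also used by Patel and Berahas (2022), appears only in Theorem 3.

**Property 4.** $\lambda_{\max}(M_k)^\alpha\kappa(M_k)\to0$.

**Property 5.** $\sup_k\kappa(M_k)<\infty$.

Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$. Write $g_k,V_k,G_k,r_k,\mathcal L_k$ for the values of $\dot F,V,G,r,\mathcal L$ at $\theta_k$. Conditioning on $\mathcal F_k$ amounts to integrating over $X_{k+1}$ with $\theta_k$ held fixed. Hence Assumptions 3 and 4 and Property 1 give
$$\mathbb E[h_k\mid\mathcal F_k]=-M_kg_k,\qquad \mathbb E[\|h_k\|^q\mid\mathcal F_k]\le\delta_kG_k\le\delta_kr_k^q. \tag{1}$$

## 4 Global Convergence & Stability

The difficulty is that the usual descent inequality holds only for steps of length at most $r(\theta)$. For a longer step we give up on controlling $F$, and bound only the linear term.

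**Lemma 1.** *Suppose Assumptions 1, 2 and 4 hold. Fix $\theta$, and let $g,V,r,\mathcal L$ be the values of $\dot F,V,r,\mathcal L$ there. Then*
$$V(\theta+h)\le V+g'h+\mathcal L\|h\|^q\qquad\text{if }\|h\|\le r, \tag{2}$$
$$0\le g'h+(\mathcal L+Vr^{-q})\|h\|^q\qquad\text{if }\|h\|>r. \tag{3}$$

*Proof.* If $\|h\|\le r$, then
$$V(\theta+h)-V-g'h=\int_0^1(\dot F(\theta+th)-g)'h\,dt\le\mathcal L\|h\|^q.$$
Otherwise let $t=\|h\|/r>1$. Applying (2) to $h/t$ gives $0\le V+g'h/t+\mathcal Lr^q$. Multiply by $t$ and use $t\le t^q$ to obtain (3). ∎

### 4.1 Product Strategy and Global Convergence Analysis

Only finitely many steps will be long, so we would like to ignore them. Deleting their increments from $V_n$ would destroy the lower bound that a supermartingale argument needs. Deleting their factors from $V_n=V_0\prod_{k<n}V_{k+1}/V_k$ keeps the product positive.

Our conclusions hold on the event
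$$\mathcal E=\{\sup_k\rho(\theta_k)<\infty\}.$$

**Lemma 2.** *Suppose Assumptions 1–4 and Properties 1–3 hold. Almost surely on $\mathcal E$, $F(\theta_k)$ has a finite limit, $\sum_kg_k'M_kg_k<\infty$, and $\liminf_k\|g_k\|=0$.*

*Proof.* Define
$$Q_k=\begin{cases}V_{k+1}/V_k&\text{if }\|h_k\|\le r_k,\\ 1&\text{otherwise,}\end{cases}\qquad a_k=\frac{g_k'M_kg_k}{V_k},\qquad b_k=\delta_k\big(1+\rho(\theta_k)\big).$$
In either case, Lemma 1 gives
$$0<Q_k\le1+\frac{g_k'h_k}{V_k}+\Big(\frac{\mathcal L_k}{V_k}+\frac1{r_k^q}\Big)\|h_k\|^q .$$
By (1), $\mathbb E[Q_k\mid\mathcal F_k]\le1-a_k+b_k\le e^{b_k-a_k}$. Therefore
$$Z_n=\prod_{k<n}Q_k\,e^{a_k-b_k}$$
is a nonnegative supermartingale with $Z_0=1$. Every nonnegative supermartingale has a finite limit almost surely (Durrett, 2019, Theorem 4.2.12).

By (1) and Markov's inequality, $\mathbb P[\|h_k\|>r_k]\le\delta_k$. By Property 2 and the Borel–Cantelli lemma, almost surely $Q_k=V_{k+1}/V_k$ for all large $k$. The product then telescopes: for some random $c\in(0,\infty)$ and all large $n$,
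$$Z_n=c\,V_n\exp\Big(\sum_{k<n}a_k-\sum_{k<n}b_k\Big).$$

On $\mathcal E$ we have $\sum_kb_k<\infty$, so $V_n\exp(\sum_{k<n}a_k)$ has a finite limit. Since $V_n\ge1$ and $a_k\ge0$, it follows first that $\sum_ka_k<\infty$, and then that $V_n$ has a finite limit. In particular $V_n$ is bounded, so
$$\sum_k\lambda_{\min}(M_k)\|g_k\|^2\le\sum_kg_k'M_kg_k=\sum_ka_kV_k<\infty.$$
Property 3 now forces $\liminf_k\|g_k\|=0$. ∎

**Theorem 1 (Global Convergence).** *Suppose Assumptions 1–4 and Properties 1–3 hold. Almost surely on $\{\sup_k\|\theta_k\|<\infty\}$, $F(\theta_k)$ has a finite limit and $\liminf_k\|\dot F(\theta_k)\|=0$. Moreover, (C) holds.*

*Proof.* By Remark 1, $\mathcal E$ occurs whenever the iterates are bounded, so Lemma 2 applies. On $\mathcal A_2$, the iterates are bounded and $\dot F(\theta_k)$ converges by continuity. Its limit must therefore be zero. ∎

### 4.2 Stability Analysis

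For (S), it remains only to check that Assumption 5 makes $\mathcal E$ certain.

**Theorem 2 (Stability).** *Suppose Assumptions 1–5 and Properties 1–3 hold. Then $\rho$ is bounded on $\mathbb R^p$. Consequently, almost surely, $F(\theta_k)$ has a finite limit and $\liminf_k\|\dot F(\theta_k)\|=0$.*

*Proof.* Let $C=\max\{1,C_1,C_2,C_3\}$ and $s=(2C)^{-1/\alpha}<1$. Fix $\theta$ and use the notation of Lemma 1. By Jensen's inequality, $\|g\|^q\le G\le r^q$. So (2) applies to $h=-sg$ and yields $s\|g\|^2\le V+s^q\mathcal LG$. Combining this with Assumption 5,
$$\mathcal LG\le CV+C\|g\|^2\le C(1+1/s)V+\tfrac12\mathcal LG .$$
Hence $\rho\le2C(1+1/s)$ everywhere, and Lemma 2 gives the rest. ∎

*Remark 3.* Conversely, a bounded $\rho$ gives Assumption 5 with $C_3=0$. Thus Assumption 5 says exactly that the local Hölder constant times the moment bound is at most a constant multiple of the shifted optimality gap.

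### 4.3 A Corrected Capture Theorem

The proofs of (C) and (S) are now complete. The next result replaces (D), and its proof is in Appendix B. For bounded paths, conclusions of this kind are due to Dereich and Kassing (2021) and, without noise, Patel and Berahas (2022). Working on $\mathcal E$ lets us treat unbounded paths as well, which a dichotomy requires.

**Theorem 3 (Capture).** *Suppose Assumptions 1–4 and Properties 1–3 and 5 hold. Then, almost surely on $\mathcal E$:*

1. *every accumulation point of the iterates is stationary;*
2. *if $F$ has at most countably many stationary points, then $\mathcal A_1$ or $\mathcal A_2$ occurs.*

*In particular, if Assumption 5 also holds and the stationary points are countable, then almost surely the iterates either converge to a stationary point or diverge to infinity.*

Proposition 2 shows that Assumption 5 cannot be dropped from the last sentence. Proposition 1 shows that adding Assumption 5 alone does not repair (D).

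## 5 Conclusion

Under local Hölder continuity and locally bounded noise moments, SGD may neither converge nor diverge. The other two headline claims of PZT are true: limits are stationary, and the objective values converge under a growth condition. Both follow from one product supermartingale, which controls the objective on almost every path along which $\rho$ stays bounded. The dichotomy returns under the growth condition when the learning rates are uniformly conditioned and the stationary points are countable.

## A Details for the Counterexamples

### A.1 A Noiseless Quadratic

We prove Proposition 1. Take $f=F=y^2/2$, $\alpha=1$ and $G=y^2$. Assumptions 1–4 hold, and $\mathcal L\equiv1$. The left side of PZT's growth assumption (Remark 2) equals $2\|\dot F\|^2$, so that assumption holds too.

Let $x_k=\sin\log(k+1)$ and $y_k=(k+1)^{-1/8}$. Define
$$u_k=1-\frac{y_{k+1}}{y_k}>0,\qquad v_k=\frac{x_k-x_{k+1}}{y_k},\qquad M_k=\begin{bmatrix}u_k+2v_k^2/u_k&v_k\\ v_k&u_k\end{bmatrix}.$$
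Since $\dot F(x_k,y_k)=(0,y_k)'$, we have $M_k\dot F(x_k,y_k)=(x_k-x_{k+1},\,y_k-y_{k+1})'$. Thus SGD started at $(0,1)$ produces $\theta_k=(x_k,y_k)$.

The matrix $M_k-(u_k/2)I$ has a positive diagonal and determinant $u_k^2/4$, so it is positive definite. Also, $u_k\sim1/(8k)$ and $|v_k|\le(k+1)^{-7/8}$. Therefore
$$\lambda_{\min}(M_k)\ge \frac{u_k}{2}\sim\frac1{16k},\qquad \lambda_{\max}(M_k)\le\operatorname{tr}M_k=O(k^{-3/4}).$$
Properties 1–3 follow. So does Property 4, because $\lambda_{\max}(M_k)\kappa(M_k)=O(k^{-1/2})$.

The iterates are bounded, so $\mathcal A_1$ fails. Since $\log(k+1)$ tends to infinity with vanishing increments, $x_k$ accumulates at every point of $[-1,1]$. So $\mathcal A_2$ fails, and even $\|\theta_k\|$ has no limit. ∎

### A.2 The Logistic Loss

We prove Proposition 2. Let $X=\pm1$ with equal probability, and set
$$\mu(\theta)=-\dot F(\theta)=\frac1{1+e^\theta},\qquad \sigma(\theta)=2\max\{\theta,0\}\exp(e^{2\theta}),$$
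$$f(\theta,X)=F(\theta)-X\int_0^\theta\sigma(t)\,dt .$$
Assumptions 1–4 hold with $\alpha=1$ and the continuous function $G=\mu^2+\sigma^2$. The rates $M_k=1/(k+1)$ satisfy Properties 1–5. With $s_k=\sigma(\theta_k)/(k+1)\ge0$, the iterates are
$$\theta_n=\theta_0+D_n+W_n,\qquad D_n=\sum_{k<n}\frac{\mu(\theta_k)}{k+1},\qquad W_n=\sum_{k<n}s_kX_{k+1}.$$
Since $\mu$ is bounded away from zero on bounded sets, Theorem 1 shows that $\limsup_k|\theta_k|=\infty$ almost surely. It remains to prove that $\mathbb P[\mathcal A_1]=0$.

*Step 1: on $\mathcal A_1$, eventually $\theta_k>1$.* Choose $N$ with $|\theta_k|>1$ for all $k\ge N$. If $\theta_k<-1$ for some $k\ge N$, then $s_k=0$ and $\frac1{2(k+1)}\le h_k\le1$. Hence $\theta_{k+1}<0$, and so $\theta_{k+1}<-1$. By induction, the iterates stay below $-1$ while their increments sum to $+\infty$, which is impossible.

*Step 2: almost surely on $\mathcal A_1$, $W_n+s_n\to-\infty$.* We use the conditional Borel–Cantelli lemma: events $E_k\in\mathcal F_{k+1}$ occur infinitely often almost surely on $\{\sum_k\mathbb P[E_k\mid\mathcal F_k]=\infty\}$ (Durrett, 2019, Theorem 4.3.4). Take
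$$E_k=\{s_k\ge2\theta_k,\ X_{k+1}=-1\},\qquad \mathbb P[E_k\mid\mathcal F_k]=\tfrac12\mathbf 1[s_k\ge2\theta_k].$$
If $\theta_k>1$ and $E_k$ occurs, then $\theta_{k+1}\le1-\theta_k<0$. By Step 1, only finitely many $E_k$ occur on $\mathcal A_1$. So, almost surely on $\mathcal A_1$, $s_k<2\theta_k$ for all large $k$.

By the definition of $\sigma$, this inequality says that $e^{\theta_k}<\sqrt{\log(k+1)}$. It gives $\theta_n+s_n=O(\log\log n)$. It also gives $\mu(\theta_k)\ge1/(2\sqrt{\log(k+1)})$ for large $k$, whence $D_n\ge\sqrt{\log n}-O(1)$. Therefore $W_n+s_n=\theta_n+s_n-\theta_0-D_n\to-\infty$.

*Step 3: $\mathbb P[W_n+s_n\to-\infty]=0$.* Each $W_n$ takes finitely many values, and $W_n$ is a martingale. For $m\in\mathbb N$, let $\tau_m=\inf\{n:W_n+s_n>m\}$. Since $W_0=0$ and $W_{n+1}\le W_n+s_n$, the martingale $m-W_{\min\{n,\tau_m\}}$ is nonnegative. It therefore has a finite limit almost surely. But if $W_n+s_n\to-\infty$, then $W_n\to-\infty$ and $\tau_m=\infty$ for some $m$. Hence this event has probability zero.

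Steps 2 and 3 give $\mathbb P[\mathcal A_1]=0$. ∎

## B Capture Analysis

We prove Theorem 3.

### B.1 Accumulation Points Are Stationary

The nonstationary points are covered by countably many open balls whose closures contain no stationary point. It suffices to show that, almost surely on $\mathcal E$, a given such ball $B$ contains no accumulation point.

On $B$, $\|\dot F\|$ is bounded away from zero. By Lemma 2 and Property 5, almost surely on $\mathcal E$,
$$\sum_k\lambda_{\max}(M_k)\mathbf 1[\theta_k\in B]<\infty. \tag{4}$$
Let $Y_k=\|h_k\|\mathbf 1[\theta_k\in B]$ and $m_k=\mathbb E[Y_k\mid\mathcal F_k]$. By (1) and Jensen's inequality,
$$m_k\le(\sup_BG)^{1/q}\,\lambda_{\max}(M_k)\mathbf 1[\theta_k\in B],$$
so (4) implies $\sum_km_k<\infty$. The product $\prod_{k<n}(1+Y_k)e^{-m_k}$ is a nonnegative supermartingale, so it has a finite limit almost surely. Hence $\sum_kY_k<\infty$ almost surely on $\mathcal E$.

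On such a path, suppose that $\theta^*\in B$ is an accumulation point. Choose $\eta>0$ so that $B$ contains the ball of radius $2\eta$ about $\theta^*$. Then choose $n$ with $\|\theta_n-\theta^*\|<\eta$ and $\sum_{k\ge n}Y_k<\eta$. By induction, $\theta_k\in B$ for every $k\ge n$. Now (4) contradicts Property 3. This proves the first statement.

### B.2 The Dichotomy

We adapt the classical connectedness argument for sequences with vanishing steps (Ostrowski, 1966). For each $R\in\mathbb N$, (1) and Property 2 show that $\sum_k\|h_k\|^q\mathbf 1[\|\theta_k\|\le R]$ has finite expectation. Thus, almost surely, $h_k\to0$ along every subsequence on which $\theta_k$ is bounded.

Suppose that neither $\mathcal A_1$ nor $\mathcal A_2$ occurs. Then there are an accumulation point $\theta^*$ and an $\eta>0$ such that $\|\theta_k-\theta^*\|>\eta$ infinitely often. For each $t\in(0,\eta)$, infinitely many $k$ satisfy
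$$\|\theta_k-\theta^*\|\le t<\|\theta_{k+1}-\theta^*\|.$$
Along these indices $h_k\to0$, so some accumulation point lies at distance exactly $t$ from $\theta^*$. There are thus uncountably many accumulation points. Almost surely on $\mathcal E$, all of them are stationary, which is impossible if the stationary points are countable. This proves the second statement.

Finally, under Assumption 5, Theorem 2 shows that $\mathcal E$ is the whole sample space. This gives the last assertion. ∎
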